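\documentclass[onecolumn,romanappendices]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ttree}{\theta_{\mathrm{tree}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}

\begin{document}

\title{Kraft Sum $3/4$ Suffices for Multichannel Prefix-Free Codes Whose Codewords Use Every Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On one channel, a prefix-free code with prescribed codeword lengths exists whenever the Kraft sum is at most $1$. On two or more channels this is false. In this paper, we ask how small the Kraft sum of a counterexample can be. We prove that if all lengths are positive in every channel, then a Kraft sum of at most $3/4$ guarantees a prefix-free code, and even a tree-decodable one, for any number of channels and any alphabet sizes. The constant is optimal for two and for three binary channels. Under arbitrary channel-wise lower bounds on the lengths, we find the exact threshold for up to three channels with any alphabets, and for up to $q+1$ channels with alphabet sizes at least $q$. For tree-decodable codes with positive lengths on $n$ binary channels, we show that the threshold is $1-(1+o(1))/(2\sqrt{\pi n})$.
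\end{abstract}

\section{Introduction}

\emph{Prefix-free codes}, or \emph{prefix codes} for short, allow a receiver to tell where a codeword ends as soon as the codeword has arrived. On a single channel, their possible lengths are governed by one number: a code exists exactly when the Kraft sum is at most $1$ \cite{kraft}.

Yao and Yeung \cite{yao10} introduced codes in which each codeword is spread over several channels. They showed that the Kraft inequality remains necessary but is no longer sufficient. Yin, Ng, Shing, Lai and Wang \cite{yin19} allowed the alphabet sizes to differ, explained the failure in terms of rectangle packing, and gave an efficient procedure which decides whether a two-channel prefix code with given lengths exists. Later work studied \emph{tree-decodable} codes, which form a subclass of the prefix codes. The two classes coincide for two channels \cite{yin21}. For more channels they differ, and so can their optimal expected lengths \cite{yin22}.

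These works do not say by how much the Kraft inequality can fail. The counterexample in \cite{yin19} consists of the binary lengths $(1,0)$ and $(0,1)$, and it has Kraft sum $1$. The lengths $(t,0)$ and $(0,t)$ admit no code either, and their Kraft sum tends to $0$ as $t$ grows. However, these examples rely on codewords which leave a channel empty. This suggests the following question: If every codeword uses every channel, or more generally has at least $c_i$ symbols in the $i$-th channel, how small can the Kraft sum of a counterexample be? We call the infimum the \emph{Kraft threshold}.

In this paper, we prove a lower bound on the Kraft threshold and construct examples which match it in several regimes. Let $q_1,\ldots,q_n$ be the alphabet sizes and let $N=\prod_i q_i^{c_i}$.
\begin{itemize}
\item If every codeword uses every channel, then the threshold is at least $3/4$. It equals $3/4$ for two and for three binary channels.
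\item If $n\le 3$, or if all alphabet sizes are at least $n-1$, then the threshold is exactly $\max\{0,1-(n-1)/N\}$. In particular, the two-channel procedure of \cite{yin19} is needed only for Kraft sums in $(1-1/N,1]$, and the left endpoint cannot be raised.
\item For tree-decodable codes with a fixed common alphabet size and all $c_i\ge1$, we determine the distance from the threshold to $1$ up to a factor $1+o(1)$ as $n\to\infty$. For binary channels with all $c_i=1$, it is asymptotic to $1/(2\sqrt{\pi n})$. For general prefix codes in this regime, our upper and lower bounds do not match.
\end{itemize}

We know of no earlier results on these thresholds. The first statement resembles the $3/4$ conjecture of Ahlswede, Balkenhol and Khachatrian for fix-free codes \cite{abk}; see \cite{gao} for recent progress. We claim no implication between the two. On the packing side, the closest work we know is that of Coffman, Garey and Johnson on divisible item sizes \cite{cgj}. Our bound for two channels is in the spirit of their results, and the difficulty begins with three channels.

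Our proofs use the geometric model of \cite{yin19} and borrow three classical ideas. Spare blocks are reused as in the buddy system \cite{knowlton}. They are routed with the transition probabilities of P\'olya's urn, which give a normalized matching between consecutive levels in the sense of Sperner theory \cite{engel}. Lastly, our orthogonality argument is modeled on the proof by Mirsky, Newman, Davenport and Rado that the integers have no nontrivial partition into finitely many residue classes with distinct moduli (see \cite{erdos}).

\section{Multichannel Prefix-Free Codes and Kraft Thresholds}

Consider $n\ge2$ channels, numbered so that their alphabet sizes satisfy $q_1\ge q_2\ge\cdots\ge q_n\ge2$. A \emph{word} is an $n$-tuple of possibly empty finite strings, the $i$-th of which is over the $i$-th alphabet. Its \emph{length} is the tuple $\ell\in\NN^n$ of the lengths of these strings, where $\NN=\{0,1,\ldots\}$. The \emph{level} of $\ell$ is $|\ell|=\sum_i\ell_i$. We write $e_i$ for the $i$-th unit vector, and $\zero$ and $\one$ for the all-zero and all-one vectors. Inequalities between vectors are component-wise. All codes and multisets are finite.

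\begin{definition}[Prefix Codes \cite{yao10}]
A set of words is a \emph{prefix code} if, for any two of its words, there is a channel in which neither string is a prefix of the other.
\end{definition}

\begin{definition}[Tree-Decodable Codes \cite{yao10}]
In a \emph{decoding tree}, each internal node reads one channel $i$ and has $q_i$ children, one for each symbol. A leaf spells the word obtained by collecting, channel by channel, the symbols on its path from the root. A set of words is \emph{tree-decodable} if its words are spelled by leaves of one decoding tree. Some leaves may be unused.
\end{definition}

A tree-decodable code is a prefix code, since two leaves disagree in the symbol read at their lowest common ancestor. For a length $\ell$ and a multiset $\Lset$ of lengths, put
\[
\vol(\ell)=\prod_i q_i^{-\ell_i},\qquad K(\Lset)=\sum_{\ell\in\Lset}\vol(\ell).
\]
We call $K(\Lset)$ the \emph{Kraft sum}. It is at most $1$ when $\Lset$ is the multiset of lengths of a prefix code \cite{yao10,yin19}.

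\begin{definition}[Kraft Thresholds]
Let $c\in\NN^n$. The \emph{Kraft threshold} $\theta(c)$ is the infimum of $K(\Lset)$ over all multisets $\Lset$ of lengths $\ell\ge c$ such that no prefix code has lengths $\Lset$. The threshold $\ttree(c)$ is defined likewise for tree-decodable codes.
\end{definition}

Clearly $0\le\ttree(c)\le\theta(c)$. Throughout, we write $N=\prod_i q_i^{c_i}$. For $r\ge1$ and $q\ge2$, define
\begin{equation}\label{eq:M}
a_{r,k}=\binom{k+r-1}{k}q^{-k},\qquad M_r(q)=\max_{k\ge0}a_{r,k}.
\end{equation}
Thus $a_{r,k}$ is the Kraft sum, on $r$ channels of alphabet size $q$, of the whole level
\[
\Lambda_{r,k}=\{\ell\in\NN^r:|\ell|=k\}.
\]
The ratio
\begin{equation}\label{eq:ratio}
\frac{a_{r,k}}{a_{r,k-1}}=\frac{k+r-1}{qk}
\end{equation}
is nonincreasing in $k$ and tends to $1/q$. Hence $a_{r,k}$ is unimodal in $k$ and the maximum in \eqref{eq:M} is attained.

Our general lower bound on the thresholds is the following.

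\begin{theorem}[Sufficient Condition]\label{thm:main}
Let $G=\sum_{r=1}^{n-1}M_r(q_{r+1})$. If $\ell\ge c$ for all $\ell\in\Lset$ and
\[
K(\Lset)\le 1-\frac{G}{N},
\]
then there is a tree-decodable code with lengths $\Lset$.
\end{theorem}

The next three theorems combine it with explicit examples.

\begin{theorem}[Exact Thresholds]\label{thm:exact}
Suppose that $q_i\ge i-1$ for all $i$, which is automatic if $n\le3$. Then for every $c\in\NN^n$,
\[
\theta(c)=\ttree(c)=\max\left\{0,\,1-\frac{n-1}{N}\right\}.
\]
\end{theorem}

\begin{theorem}[The Constant $3/4$]\label{thm:34}
If $\ell\ge\one$ for all $\ell\in\Lset$ and $K(\Lset)\le3/4$, then there is a tree-decodable code with lengths $\Lset$. We have $\theta(\one)=\ttree(\one)=3/4$ if $n\in\{2,3\}$ and all channels are binary. In every other case, both thresholds exceed $3/4$.
\end{theorem}

\begin{theorem}[Many Channels]\label{thm:many}
Fix $q\ge2$. Let all $n$ channels have alphabet size $q$, and let $c\ge\one$. As $n\to\infty$, uniformly in $c$,
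\begin{equation}\label{eq:manytree}
N\bigl(1-\ttree(c)\bigr)=(1+o(1))\,\frac{(q-1)^2}{\sqrt{2\pi qn}}\left(1+\frac1{q-1}\right)^{n}.
\end{equation}
Moreover, there is a constant $\gamma_q>0$ such that for all sufficiently large $n$,
\begin{equation}\label{eq:manyprefix}
\frac{\gamma_q}{\sqrt n}\left(1+\frac1q\right)^{n}\le N\bigl(1-\theta(c)\bigr)\le N\bigl(1-\ttree(c)\bigr).
\end{equation}
\end{theorem}

For $q=2$ and $c=\one$, \eqref{eq:manytree} reads $\ttree(\one)=1-(1+o(1))/(2\sqrt{\pi n})$. So for any fixed $\delta>0$ and sufficiently many binary channels, positive lengths with Kraft sum at most $1-\delta$ always admit a code.

\section{Rectangle Packing with Several Containers}

We use the model of \cite{yin19}, rescaled so that a \emph{container} is a copy of $[0,1)^n$.

\subsection{Blocks and Cuts}

A string of length $j$ in the $i$-th channel corresponds to the \emph{aligned interval} $[bq_i^{-j},(b+1)q_i^{-j})$, where $b$ is the value of the string in base $q_i$. A word of length $\ell$ corresponds to the product of its $n$ intervals, which we call a \emph{block of type $\ell$}. Its volume is $\vol(\ell)$. A set of words is a prefix code exactly when its blocks are pairwise disjoint \cite[Thm.~3]{yin19}.

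We say that $\Lset$ \emph{fits in $b$ containers} if it splits into $b$ possibly empty parts, each of which is the multiset of lengths of a prefix code. If these codes can be chosen tree-decodable, we say that $\Lset$ \emph{can be cut from $b$ containers}. It is convenient to extend the second notion.

\begin{definition}[Cuts]
A \emph{cut in channel $i$} replaces an element $\ell$ of a multiset by $q_i$ copies of $\ell+e_i$. We write $\Xset\sqsubseteq\Yset$ if $\Xset$ can be obtained from $\Yset$ by cuts and deletions. We write $b\cdot\Yset$ for the multiset union of $b$ copies of $\Yset$.
\end{definition}

The relation $\sqsubseteq$ is transitive. It is preserved by multiset unions, and by appending the same last component to all lengths on both sides. A sequence of cuts which starts from $\zero$ describes a decoding tree. Hence $\Lset$ can be cut from $b$ containers if and only if $\Lset\sqsubseteq b\cdot\{\zero\}$. For lengths in $\NN^r$ with $r<n$, the notation $\vol$, $K$ and $\sqsubseteq$ refers to the first $r$ channels.

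\subsection{Lower Bounds on Lengths as Containers}

\begin{lemma}\label{lem:containers}
Suppose that $\ell\ge c$ for all $\ell\in\Lset$, and let $\Lset'=\{\ell-c:\ell\in\Lset\}$, so that $K(\Lset')=NK(\Lset)$. A prefix code with lengths $\Lset$ exists if and only if $\Lset'$ fits in $N$ containers. A tree-decodable code with lengths $\Lset$ exists if and only if $\Lset'$ can be cut from $N$ containers.
\end{lemma}

\begin{IEEEproof}
There are $N$ words of length $c$, and each word of length at least $c$ begins with exactly one of them. Words with different beginnings have disjoint blocks. Words with the same beginning have disjoint blocks if and only if they do so after this beginning is removed. This proves the first equivalence.

Given $N$ decoding trees, attach them to the leaves of a tree which reads $c_i$ symbols from each channel $i$. This gives one direction of the second equivalence. For the other, take a decoding tree and a word $p$ of length $c$. Working down from the root, whenever a node reads one of the first $c_i$ symbols of a channel $i$, replace its subtree by the subtree of the child which agrees with $p$. The resulting tree decodes the codewords which begin with $p$, with $p$ removed.
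\end{IEEEproof}

With one channel, no space is lost. The argument is the usual proof of Kraft's theorem.

\begin{lemma}\label{lem:single}
If $\Lset$ is a multiset in $\NN^1$ with $K(\Lset)\le N$, then $\Lset\sqsubseteq N\cdot\{0\}$.
\end{lemma}

\begin{IEEEproof}
Lay intervals of widths $q_1^{-\ell}$, $\ell\in\Lset$, side by side in $[0,N)$, starting at $0$ and in nonincreasing order of width. Each interval starts at a multiple of its own width, so it is an aligned interval in one of the $N$ unit intervals. This gives $N$ single channel prefix codes, and each of them has a decoding tree.
\end{IEEEproof}

\section{Sufficient Condition for the Existence of Tree-Decodable Codes}

In this section, we prove Theorem~\ref{thm:main} by removing the channels one at a time.

\subsection{Problem Formulation}

Suppose that the last channel has alphabet size $q$. Any $q$ blocks of the same type, with positive last component, can be cut from one block which is shorter by a symbol in that channel. The obstacle is that the multiplicities of the types need not be divisible by $q$. We therefore look for a cheap way to make them divisible.

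\begin{definition}[Covers and Waste]
Let $\Xset$ be a multiset in $\NN^r$. A \emph{$q$-fold cover} of $\Xset$ is a multiset $\Yset$ in $\NN^r$ with $\Xset\sqsubseteq q\cdot\Yset$. Its \emph{waste} is $qK(\Yset)-K(\Xset)$.
\end{definition}

Rounding every multiplicity up may waste $q-1$ blocks of every type on every level. The following theorem shows that it is enough to pay for a single level.

\begin{theorem}\label{thm:cover}
Let $r\ge1$, and let $q$ be an integer with $2\le q\le\min\{q_1,\ldots,q_r\}$. Every multiset $\Xset$ in $\NN^r$ has a $q$-fold cover with waste at most $(q-1)M_r(q)$.
\end{theorem}

The proof occupies the next two subsections. A group of $q$ equal elements of $\Xset$ is covered without waste by one element of $\Yset$. After removing such groups, we may assume that each $v\in\NN^r$ has multiplicity $x(v)\le q-1$ in $\Xset$. Fix $T\in\NN$ such that all elements of $\Xset$ have level at most $T$.

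\subsection{The Algorithm}

Algorithm~\ref{alg:cover} visits the levels in increasing order. Adding a type to $\Yset$ provides $q$ blocks of that type. Those which $\Xset$ does not need become \emph{spare}, and they may be cut to supply the next level.

The spare blocks are routed at random. For $1\le k\le T$, $u\in\Lambda_{r,k-1}$ and $v=u+e_i$, let
\[
P(u,v)=\frac{v_i}{D_k},\qquad\text{where } D_k=\max\{k+r-1,\;qk\}.
\]
Let $P(u,v)=0$ for all other pairs. For $u\in\Lambda_{r,k-1}$ and $v\in\Lambda_{r,k}$, we then have
\begin{equation}\label{eq:sums}
\sum_{v'}P(u,v')=\frac{k+r-1}{D_k}\le1,\qquad
q\sum_{u'}P(u',v)=\frac{qk}{D_k}\le1.
\end{equation}

\begin{algorithm}[ht]
\caption{A random $q$-fold cover}\label{alg:cover}
\KwData{A multiset $\Xset$ in $\NN^r$ with multiplicities $x(v)\le q-1$ and levels at most $T$.}
\KwResult{A $q$-fold cover $\Yset$ of $\Xset$.}
$\Yset:=\emptyset$\;
\For{$k=0,1,\ldots,T$}{
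  \If{$k\ge1$}{
    Draw a matching between the spare blocks and $\Lambda_{r,k}$ such that, given the past, each spare block of type $u$ is matched to $v$ with probability $P(u,v)$\;
    Cut each matched block into blocks of the type it is matched to, and keep $q$ of them\;
    Discard the other pieces and all unmatched spare blocks\;
  }
  \For{$v\in\Lambda_{r,k}$}{
    \If{$x(v)>0$ and $v$ is unmatched}{
      Add $v$ to $\Yset$ and take its $q$ new blocks of type $v$\;
    }
    Assign $x(v)$ blocks of type $v$ to $\Xset$, and declare the remaining ones spare\;
  }
}
\Return $\Yset$\;
\end{algorithm}

\begin{example}
Let $r=2$, $q=q_1=q_2=2$ and $\Xset=\{(0,0),(1,0),(0,1)\}$. The type $(0,0)$ is added to $\Yset$ and leaves one spare block. This block is matched to $(1,0)$ or to $(0,1)$, each with probability $1/2$, and the other type is added to $\Yset$. The waste is $3-2=1=M_2(2)$.
\end{example}

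\subsection{Properties of the Algorithm}

For $|v|\le T$, let $H(v)$ be the indicator that $v$ is matched, and let $J(v)$ be the indicator that $v$ is added to $\Yset$. Then $H(v)+J(v)\le1$, with equality whenever $x(v)>0$. The number of blocks of type $v$ which are declared spare is
\begin{equation}\label{eq:F}
F(v)=q\bigl(H(v)+J(v)\bigr)-x(v).
\end{equation}

\begin{lemma}\label{lem:valid}
The random matchings in Algorithm~\ref{alg:cover} exist, and every possible output is a $q$-fold cover of $\Xset$.
\end{lemma}

\begin{IEEEproof}
We use the Birkhoff--von Neumann theorem in the following form \cite[Ch.~18]{schrijver}. A nonnegative matrix whose row sums and column sums are at most $1$ is a convex combination of $0$--$1$ matrices with at most one $1$ in each row and each column.

Consider the start of round $k\ge1$. All spare blocks have level $k-1$, and by \eqref{eq:F} there are at most $q$ of each type. Form a matrix with a row for each spare block and a column for each $v\in\Lambda_{r,k}$, where a block of type $u$ has the entries $P(u,v)$. By \eqref{eq:sums}, all row sums and column sums are at most $1$. The convex combination given by the theorem is the required distribution on matchings.

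Every type $v$ with $x(v)>0$ receives $q>x(v)$ blocks, and all blocks come from $q\cdot\Yset$ by cuts. Hence $\Xset\sqsubseteq q\cdot\Yset$.
\end{IEEEproof}

Write $f(v)=\EE F(v)$. At most one block is matched to $v$, so
\begin{equation}\label{eq:H}
\EE H(v)=\sum_u f(u)P(u,v).
\end{equation}

\begin{lemma}\label{lem:spare}
We have $f(v)\le q-1$ for all $v$ with $|v|\le T$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|v|$. If $x(v)>0$, then $F(v)=q-x(v)\le q-1$ in every outcome. If $x(v)=0$, then $F(v)=qH(v)$. This is $0$ for $v=\zero$. For $v\ne\zero$, \eqref{eq:H}, the induction hypothesis and \eqref{eq:sums} give
\[
f(v)=q\sum_u f(u)P(u,v)\le(q-1)\,q\sum_uP(u,v)\le q-1.
\]
This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cover}]
All sums over $u$ and $v$ below range over types of level at most $T$. By \eqref{eq:F}, the waste of the output is
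\[
W=\sum_v\vol(v)\bigl(qJ(v)-x(v)\bigr)=\sum_v\vol(v)\bigl(F(v)-qH(v)\bigr).
\]
Taking expectations, using \eqref{eq:H} and exchanging the sums, we get
\[
\EE W=\sum_u f(u)\Bigl[\vol(u)-q\sum_vP(u,v)\vol(v)\Bigr].
\]
Every bracket is nonnegative, because $q\vol(u+e_i)=(q/q_i)\vol(u)\le\vol(u)$ and $\sum_vP(u,v)\le1$. We may therefore apply Lemma~\ref{lem:spare} and exchange the sums back:
\[
\EE W\le(q-1)\sum_v\vol(v)\Bigl[1-q\sum_uP(u,v)\Bigr].
\]
The new bracket equals $1$ for $v=\zero$. For $|v|=k\ge1$, by \eqref{eq:sums} and \eqref{eq:ratio}, it equals
\[
1-\frac{qk}{D_k}=\max\left\{0,\,1-\frac{a_{r,k-1}}{a_{r,k}}\right\}.
\]
Since $\vol(v)\le q^{-|v|}$, the types of level $k$ have total volume at most $a_{r,k}$. It follows that
\[
\EE W\le(q-1)\Bigl(a_{r,0}+\sum_{k=1}^{T}\max\{0,\,a_{r,k}-a_{r,k-1}\}\Bigr)\le(q-1)M_r(q),
\]
where the sum telescopes because $a_{r,k}$ is unimodal in $k$. Some outcome has $W\le\EE W$, and by Lemma~\ref{lem:valid} it is the desired cover.
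\end{IEEEproof}

\subsection{Correctness of the Sufficient Condition}

We can now bound the cost of removing one channel.

\begin{lemma}\label{lem:remove}
Let $1\le r\le n-1$. For every multiset $\Lset$ in $\NN^{r+1}$, there is a multiset $\Lset^*$ in $\NN^r$ such that
\[
\Lset\sqsubseteq\Lset^*\times\{0\}\qquad\text{and}\qquad K(\Lset^*)\le K(\Lset)+M_r(q_{r+1}).
\]
\end{lemma}

\begin{IEEEproof}
Put $q=q_{r+1}$. By the ordering of the channels, $q\le\min\{q_1,\ldots,q_r\}$. Let $h$ run from the largest last component in $\Lset$ down to $1$. At step $h$, write the elements of the current multiset with last component $h$ as $\Xset_h\times\{h\}$. Let $\Yset_h$ be a cover of $\Xset_h$ given by Theorem~\ref{thm:cover}. Then
\[
\Xset_h\times\{h\}\;\sqsubseteq\;q\cdot(\Yset_h\times\{h\})\;\sqsubseteq\;\Yset_h\times\{h-1\}.
\]
Replace $\Xset_h\times\{h\}$ by $\Yset_h\times\{h-1\}$. This raises the Kraft sum by
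\[
q^{-h}\bigl(qK(\Yset_h)-K(\Xset_h)\bigr)\le(q-1)q^{-h}M_r(q).
\]
After the last step, all last components are $0$. As $\sum_{h\ge1}(q-1)q^{-h}=1$, the total increase is at most $M_r(q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The multiset $\Lset'$ of Lemma~\ref{lem:containers} satisfies $K(\Lset')\le N-G$. Apply Lemma~\ref{lem:remove} for $r=n-1,n-2,\ldots,1$. We obtain a multiset $\Lset^*$ in $\NN^1$ with $K(\Lset^*)\le N$ and $\Lset'\sqsubseteq\Lset^*\times\{0\}^{n-1}$. Lemma~\ref{lem:single} now gives $\Lset'\sqsubseteq N\cdot\{\zero\}$, and Lemma~\ref{lem:containers} gives the code.
\end{IEEEproof}

\section{Lengths Which Admit No Code}

In this section, we construct the examples which limit any improvement of Theorem~\ref{thm:main}. Each of them starts from a multiset which needs many more containers than its volume suggests.

\begin{lemma}\label{lem:pad}
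Let $\Sset$ be a multiset in $\NN^n$, and let $\beta$ be a real number with $0<\beta\le N+1$. If $\Sset$ does not fit in fewer than $\beta$ containers, then
\[
N\bigl(1-\theta(c)\bigr)\ge\beta-K(\Sset)-1.
\]
If $\Sset$ cannot be cut from fewer than $\beta$ containers, then the same bound holds for $\ttree(c)$.
\end{lemma}

\begin{IEEEproof}
Obtain $\Lset'$ by adding $N+1-\lceil\beta\rceil$ copies of $\zero$ to $\Sset$. Each copy fills a container, so out of $N$ containers only $\lceil\beta\rceil-1<\beta$ remain for $\Sset$. By Lemma~\ref{lem:containers}, the multiset $\Lset=\{\ell+c:\ell\in\Lset'\}$ admits no code of the relevant kind. Its Kraft sum satisfies $NK(\Lset)\le K(\Sset)+N+1-\beta$.
\end{IEEEproof}

\subsection{Thin Blocks and Exact Thresholds}

The first example extends the two-word counterexample of \cite{yin19}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Let $\beta=\min\{n,N+1\}$ and $\Sset=\{te_1,\ldots,te_\beta\}$, where $t\ge1$. Two words with lengths in $\Sset$ use no common channel, so they need different containers. Apply Lemma~\ref{lem:pad} and let $t\to\infty$. We get $N(1-\theta(c))\ge\min\{n-1,N\}$, which is the required upper bound on $\theta(c)$.

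By \eqref{eq:ratio}, $M_r(q)=a_{r,0}=1$ whenever $r\le q$. The hypothesis thus gives $G=n-1$, and Theorem~\ref{thm:main} gives the matching lower bound on $\ttree(c)$.
\end{IEEEproof}

\begin{example}
For $t\ge1$, no prefix code on two binary channels has the lengths
\[
(1,1),\quad(1,1),\quad(1,1),\quad(t+1,1),\quad(1,t+1),
\]
although their Kraft sum is only $3/4+2^{-t-1}$.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:34}]
Let $c=\one$. Then $N\ge2^n$, with equality only if all channels are binary. Also $M_r(q)\le M_r(2)$ for all $q\ge2$. For $q=2$, \eqref{eq:ratio} shows that the maximum in \eqref{eq:M} is attained at $k=r-1$. Hence
\[
M_r(2)=\binom{2r-2}{r-1}2^{-(r-1)},\qquad\frac{M_{r+1}(2)}{M_r(2)}=\frac{2r-1}{r}<2.
\]
So $M_1(2)=M_2(2)=1$, and $M_r(2)<2^{r-2}$ for $r\ge3$. Therefore
\[
G\le1+\sum_{r=2}^{n-1}2^{r-2}=2^{n-2},
\]
with strict inequality for $n\ge4$. We conclude that $G/N\le1/4$, with strict inequality unless $n\le3$ and all channels are binary. Theorem~\ref{thm:main} gives the existence statement and the strict bounds. Theorem~\ref{thm:exact} gives the value $3/4$ in the two remaining cases.
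\end{IEEEproof}

\subsection{Whole Levels and Tree-Decodable Codes}

For the rest of this section, all channels have alphabet size $q$ and $c\ge\one$. Our second example is a whole level $\Lambda_{n,k}$, with each length taken once. Its Kraft sum is $a_{n,k}$. A length of level $k$ is determined by its first $n-1$ components, and their sum is at most $k$. Hence
\begin{equation}\label{eq:room}
qa_{n,k}\le q\sum_{u\in\NN^{n-1}}q^{-|u|}=q\left(\frac q{q-1}\right)^{n-1}\le q^n\le N.
\end{equation}

\begin{lemma}\label{lem:tree}
For every $k\ge1$, we have $N(1-\ttree(c))\ge(q-1)a_{n,k}-1$.
\end{lemma}

\begin{IEEEproof}
Consider a decoding tree for a code whose lengths are distinct elements of $\Lambda_{n,k}$. The codewords are leaves of depth $k$. Siblings spell words of equal length, so no two codewords share a parent. There are at most $q^{k-1}$ nodes of depth $k-1$, and so the code has Kraft sum at most $1/q$. Thus $\Lambda_{n,k}$ cannot be cut from fewer than $qa_{n,k}$ containers. By \eqref{eq:room}, we can apply Lemma~\ref{lem:pad} with $\beta=qa_{n,k}$.
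\end{IEEEproof}

\subsection{Whole Levels and General Prefix Codes}

Without a decoding tree, the argument about siblings is not available. For instance, the binary prefix code $\{(0,0,\epsilon),(1,\epsilon,0),(\epsilon,1,1)\}$ of \cite{yao10}, where $\epsilon$ is the empty string, has distinct lengths of level $2$ and Kraft sum $3/4$. Nevertheless, some space must stay empty. Let $s(\ell)$ be the number of nonzero components of $\ell$, and put
\[
\omega(\ell)=q^{-|\ell|}\left(1-\frac1q\right)^{s(\ell)},\qquad A_{n,k}=\sum_{\ell\in\Lambda_{n,k}}\omega(\ell).
\]

\begin{lemma}\label{lem:prefix}
For every $k\ge1$, we have $N(1-\theta(c))\ge A_{n,k}-1$.
\end{lemma}

\begin{IEEEproof}
We write $\chi_S$ for the indicator function of a set $S$, and use the $L^2$ inner product. For an aligned interval $I$ of width $q^{-j}$ with $j\ge1$, let $\hat I$ be the aligned interval of width $q^{-j+1}$ which contains it. Put $\psi_I=\chi_I-q^{-1}\chi_{\hat I}$. Then
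\[
\langle\psi_I,\psi_I\rangle=\langle\psi_I,\chi_I\rangle=(1-1/q)\,q^{-j}.
\]
Also put $\psi_{[0,1)}=1$. For $j\ge1$, the function $\psi_I$ is orthogonal to every function which is constant on $\hat I$. In particular, it is orthogonal to $\chi_{I'}$ and $\psi_{I'}$ for every aligned interval $I'$ wider than $I$.

For a block $B=I_1\times\cdots\times I_n$ of type $\ell$, let $\psi_B(z)=\prod_i\psi_{I_i}(z_i)$. Then $\|\psi_B\|^2=\langle\psi_B,\chi_B\rangle=\omega(\ell)$.

Now consider one container holding disjoint blocks whose types are distinct elements of $\Lambda_{n,k}$. Let $B$ and $B'$ be two of them, of types $\ell$ and $\ell'$. As the types are distinct and have the same level, $\ell_i>\ell'_i$ for some $i$. Integrating in that coordinate shows that $\psi_B$ is orthogonal to both $\chi_{B'}$ and $\psi_{B'}$. Since $k\ge1$, it is also orthogonal to the constants.

Let $E$ be the empty part of the container, so that $\chi_E=1-\sum_B\chi_B$. By the above, $\langle\chi_E,\psi_B\rangle=-\|\psi_B\|^2$ for every block $B$ in the container. Bessel's inequality shows that the volume of $E$ is
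\[
\|\chi_E\|^2\ge\sum_B\frac{\langle\chi_E,\psi_B\rangle^2}{\|\psi_B\|^2}=\sum_B\|\psi_B\|^2.
\]
If $\Lambda_{n,k}$ fits in $b$ containers, then summing over the containers gives $b-a_{n,k}\ge A_{n,k}$. Finally, apply Lemma~\ref{lem:pad} with $\beta=a_{n,k}+A_{n,k}$. This is allowed because $\beta\le2a_{n,k}\le N$ by \eqref{eq:room}.
\end{IEEEproof}

Theorem~\ref{thm:many} follows from Theorem~\ref{thm:main} and Lemmas~\ref{lem:tree} and~\ref{lem:prefix} by standard estimates, which are given in the Appendix. We end this section by showing that for $q\ge3$, the range $n\le q+1$ covered by Theorem~\ref{thm:exact} cannot be extended by much more than a factor of two.

\begin{example}
Let $q\ge3$ and $n\ge2q+3$. Consider a prefix code whose lengths are distinct elements of $\Lambda_{n,2}$. The sets of channels used by its codewords are distinct, have size at most $2$, and intersect pairwise. So either they are the three edges of a triangle, or they all contain one channel $i$. In the second case, any two codewords share only channel $i$, and one of the two has a single symbol there. Their first symbols in channel $i$ must then differ.

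In both cases the code has at most $q$ codewords, and so its Kraft sum is at most $1/q$. Lemma~\ref{lem:pad} with $\Sset=\Lambda_{n,2}$ and $\beta=qa_{n,2}$ gives
\[
N\bigl(1-\theta(c)\bigr)\ge\frac{(q-1)n(n+1)}{2q^2}-1>n-1,
\]
because $(q-1)(n+1)\ge(q-1)(2q+4)>2q^2$. Hence the formula of Theorem~\ref{thm:exact} fails for these parameters.
\end{example}

\section{Concluding Remarks}

In this paper, we measured how far the multichannel Kraft inequality is from being sufficient. When every codeword uses every channel, $3/4$ is the best constant which works for all numbers of channels and all alphabets. Two questions remain open. The first is the exact threshold outside the range of Theorem~\ref{thm:exact}. For four binary channels, our bounds give $25/32\le\theta(\one)\le13/16$. The second is the exponential growth rate of $N(1-\theta(c))$ for general prefix codes on many $q$-ary channels with $c\ge\one$. Theorem~\ref{thm:many} places it between $1+1/q$ and $1+1/(q-1)$.

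\appendix[Proof of Theorem~\ref{thm:many}]

We use Gnedenko's local limit theorem \cite[Ch.~VII]{petrov}. Let $S_r$ be a sum of $r$ independent copies of an integer-valued random variable with mean $\mu$ and finite variance $\sigma^2$, which takes two consecutive values with positive probability. Then, uniformly in the integer $k$ as $r\to\infty$,
\begin{equation}\label{eq:llt}
\sigma\sqrt{2\pi r}\,\Pr(S_r=k)=\exp\left(-\frac{(k-r\mu)^2}{2r\sigma^2}\right)+o(1).
\end{equation}

We first treat tree-decodable codes.

\begin{IEEEproof}[Proof of \eqref{eq:manytree}]
Write $M_r=M_r(q)$. For $n\ge q$ we have $a_{n,1}\ge a_{n,0}$, so $M_n$ is attained at some $k\ge1$. Lemma~\ref{lem:tree} and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:sandwich}
(q-1)M_n-1\le N\bigl(1-\ttree(c)\bigr)\le\sum_{r=1}^{n-1}M_r.
\end{equation}
Consider the geometric distribution with mass $(1-1/q)q^{-j}$ at $j\in\NN$. Its variance is $q/(q-1)^2$, and for this distribution $\Pr(S_r=k)=(1-1/q)^ra_{r,k}$. By \eqref{eq:llt},
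\[
M_r=(1+o(1))\,\frac{q-1}{\sqrt{2\pi qr}}\left(\frac q{q-1}\right)^r.
\]
In particular, $M_{r+1}/M_r\to q/(q-1)>1$. The Stolz--Ces\`aro theorem gives
\[
\lim_{n\to\infty}\frac1{M_n}\sum_{r=1}^{n-1}M_r=\lim_{n\to\infty}\frac{M_n}{M_{n+1}-M_n}=q-1.
\]
So both bounds in \eqref{eq:sandwich} equal $(1+o(1))(q-1)M_n$, and neither depends on $c$.
\end{IEEEproof}

We now treat general prefix codes.

\begin{IEEEproof}[Proof of \eqref{eq:manyprefix}]
The upper bound holds because $\ttree(c)\le\theta(c)$. For the lower bound, give weight $1$ to $j=0$ and weight $(1-1/q)q^{-j}$ to each $j\ge1$. These weights sum to $1+1/q$. Normalize them to a distribution, which has mean $\mu>0$ and finite variance $\sigma^2>0$, both depending only on $q$. For this distribution, $A_{n,k}=(1+1/q)^n\Pr(S_n=k)$. Taking $k=\lceil n\mu\rceil\ge1$ in \eqref{eq:llt} gives
\[
A_{n,k}=(1+o(1))\,\frac{(1+1/q)^n}{\sigma\sqrt{2\pi n}}.
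\]
Lemma~\ref{lem:prefix} now gives the bound for any positive $\gamma_q<1/(\sigma\sqrt{2\pi})$ and all sufficiently large $n$.
\end{IEEEproof}

\end{document}
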